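# An Excess Balancing Algorithm for M-Convex Submodular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata, Moriguchi and Murota proved that a feasible M-convex submodular flow problem with integer data and bounded domain can be solved combinatorially in $\mathrm{O}(F\cdot n^6(\log L)^2\log(nK))$ time, given a value oracle for the M-convex function and a point of its domain. Here $n$ is the number of vertices, $L$ bounds the capacities and the domain diameter, $K$ bounds the arc costs and the variation of the function, and $F$ is the oracle time. We give a simpler, self-contained proof of the same bound. Our algorithm cuts the vertex set at the largest gap in the sorted excesses and moves excess across this cut, so that the sum of squared excesses decreases geometrically. It needs no relaxation arcs, no maximum submodular flow computations, and no L-convex functions.

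**Key words.** discrete convex function; submodular flow; combinatorial algorithm; excess balancing

## 1 Introduction

M-convex functions, introduced by Murota [11], are functions on the integer lattice that obey a matroid-like exchange axiom. They are one of the two basic function classes of discrete convex analysis [13]. The M-convex submodular flow problem [12] asks for an integer flow that minimizes a linear arc cost plus an M-convex cost of its boundary. Minimum-cost submodular flow and valuated matroid intersection are special cases.

Iwata and Shigeno [8] solved the problem in polynomial time by repeated submodular function minimization. Moriguchi and Murota [9] gave a successive shortest path algorithm and made it polynomial for functions that remain M-convex under scaling. Iwata, Moriguchi and Murota [6] then extended the capacity scaling method of Fleischer, Iwata and McCormick [3] to general M-convex functions. They obtained the bound $\mathrm{O}(F\cdot n^6(\log L)^2\log(nK))$ without submodular function minimization. We know of no other combinatorial proof of this bound.

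The algorithm of [6] maintains a second flow on a complete graph of relaxation arcs, together with approximate optimality conditions. To extend an augmenting path, it solves a sequence of maximum submodular flow problems by the algorithm of Fujishige and Zhang [5]. Its analysis uses base polyhedra, the feasibility theorem for submodular flows, and the discrete midpoint convexity of the conjugate L-convex function. It also needs M-convex function minimization at the start and shortest path augmentation at the end.

This paper shows that these last two tools suffice. We prove the same bound under the same assumptions: the problem is feasible, the data are integral, the domain is bounded, and a value oracle and a point of the domain are given. Our algorithm keeps the optimality conditions exactly, but allows an excess at each vertex. It splits the vertices at the largest gap in the sorted excesses and raises the potential uniformly on the lower side, until an amount comparable to the gap has crossed the cut. Each vertex thereby moves toward the middle of the gap. Hence the sum of squared excesses drops, whichever vertices send and receive. No large amount ever has to be routed along a path, which was the purpose of the relaxation arcs in [6].

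Several ingredients have precedents. Duan and Mehlhorn [2] compute market equilibria by changing prices at a gap in the sorted surpluses and, following Devanur et al. [1], measure progress in the Euclidean norm. Iwata and Orlin [7] use a gap and a sum of squares for submodular function minimization. The unit-step process in the proof of Lemma 4.2 is a flow version of the greedy method for minimizing an M-convex function with a prescribed sum over a subset; see [14, Section 4]. Bisection on a uniform potential shift already occurs in [6], where each trial solves a maximum submodular flow problem. Our contribution is to apply gap balancing to the present problem, and to show that each trial then needs only one M-convex minimization over a box and one sort.

Section 2 states the problem and recalls M-convex minimization. Section 3 recalls shortest path augmentation. These two sections contain known material, which we prove from the exchange axiom so that the paper relies only on textbook shortest path algorithms. The new argument is in Section 4.

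## 2 M-convex Submodular Flow Problem

### 2.1 M-convex Functions and Their Minimization

Let $V$ be a set of $n$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and put $\chi_v=\chi_{\{v\}}$ and $x(X)=\sum_{v\in X}x(v)$. For $h:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}h$ be the set on which $h$ is finite. This set is always assumed nonempty and bounded. We put $h[-p](x)=h(x)-\langle p,x\rangle$.

The function $h$ is *M-convex* if the following holds.

**(M-EXC)** For $x,y\in\operatorname{dom}h$ and $u\in V$ with $x(u)>y(u)$, there is $v\in V$ with $x(v)<y(v)$ and
$$h(x)+h(y)\ge h(x-\chi_u+\chi_v)+h(y+\chi_u-\chi_v).$$

Repeated exchanges lead from $x$ to $y$, so $x(V)$ is constant on $\operatorname{dom}h$. If $x$ and $y$ are minimizers, so are both exchanged points. The axiom is preserved when we add a linear function, restrict $h$ to a box meeting its domain, or replace all finite values by zero.

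**Lemma 2.1** ([11]). *Let $h$ be M-convex and $y\in\operatorname{dom}h$. If $h(y-\chi_u+\chi_v)\ge h(y)$ for all $u,v\in V$, then $y$ minimizes $h$.*

*Proof.* Take a minimizer $z$ with $\|y-z\|_1$ smallest. If $z\ne y$, choose $u$ with $y(u)>z(u)$. By (M-EXC) and the hypothesis, some $v$ with $y(v)<z(v)$ satisfies $h(z+\chi_u-\chi_v)\le h(z)$. This gives a minimizer closer to $y$, a contradiction. □

The next two lemmas are a version of the minimization method of Moriguchi, Murota and Shioura [10], Shioura [15] and Tamura [16]. Lemma 2.2 is used only to prove Lemma 2.3.

**Lemma 2.2** (cf. [10, 16]). *Let $h$ be M-convex, $y\in\operatorname{dom}h$, $v\in V$, and let $\alpha$ be a positive integer. If $h(y+\alpha(\chi_w-\chi_v))\ge h(y)$ for all $w\in V$, then some minimizer $z$ of $h$ has $z(v)\ge y(v)-(n-1)(\alpha-1)$.*

*Proof.* Take a minimizer $z$ with $z(v)$ largest, and suppose that $k=y(v)-z(v)>(n-1)(\alpha-1)$. Put $y_0=y$. For $i=0,\dots,k-1$, apply (M-EXC) to $y_i$, $z$ and $v$ to obtain an element $w_i\neq v$, and put $y_{i+1}=y_i-\chi_v+\chi_{w_i}$. Since $h(z+\chi_v-\chi_{w_i})>h(z)$, we have $h(y_{i+1})<h(y_i)$.

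Some $w$ occurs at least $\alpha$ times among the $w_i$. Put $\hat y_j=y+j(\chi_w-\chi_v)$. For $j=0,\dots,\alpha-1$ in turn, let $w_i$ be the $(j+1)$-st occurrence of $w$. Then $y_{i+1}-\hat y_j$ is positive at $w$ and negative only at $v$. So (M-EXC) gives
$$h(y_{i+1})+h(\hat y_j)\ge h(y_i)+h(\hat y_{j+1}),$$
and hence $h(\hat y_{j+1})<h(\hat y_j)$. Thus $h(\hat y_\alpha)<h(y)$, contrary to the hypothesis. □

**Lemma 2.3** (cf. [15, 16]). *Let $f$ be an M-convex function that can be evaluated in time $F\ge1$. Given $q\in\mathbf Q^V$, $y\in\operatorname{dom}f$, and integer vectors $\underline y\le y\le\overline y$ with $\|y-\underline y\|_\infty\le S$, we can minimize $f[-q]$ over the box $[\underline y,\overline y]$ in $\mathrm O(F\cdot n^3\log(2+S/n))$ time.*

*Proof.* Let $h$ be the restriction of $f[-q]$ to the current box. We raise $\underline y$ while keeping $y\in\operatorname{dom}h$ and leaving $\min h$ unchanged. Call $y(v)-\underline y(v)$ the *slack* of $v$. While $y\ne\underline y$, repeat the following round.

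1. Let $u$ have the largest slack $\sigma$, and put $\alpha=\lceil\sigma/(2n)\rceil$.
2. Choose $v\in V$, possibly $v=u$, that minimizes $h(y+\alpha(\chi_v-\chi_u))$, and replace $y$ by this point.
3. Set $\underline y(v):=\max\{\underline y(v),\ y(v)-(n-1)(\alpha-1)\}$.

After Step 2, the hypothesis of Lemma 2.2 holds by the choice of $v$. Hence Step 3 preserves $\min h$. When $y=\underline y$, the point $y$ is the only member of $\operatorname{dom}h$, because the coordinate sum is constant. It is therefore a minimizer.

A round takes $\mathrm O(F\cdot n)$ time, since Step 2 only compares the values $f(y+\alpha(\chi_v-\chi_u))-\alpha q(v)$ for points in the box. The round leaves $v$ with slack at most $(n-1)(\alpha-1)\le\sigma/2$, lowers the slack of $u$ by $\alpha$ if $u\ne v$, and changes no other slack.

Suppose that all slacks are at most $M$. As long as $\sigma>M/2$, we have $\alpha>M/(4n)$, and any slack that is at most $M/2$ stays so. Each element thus serves as $u$ at most $2n$ times, and $2n^2$ rounds halve the bound $M$. Once $\sigma\le2n$, we have $\alpha=1$ and every round lowers the total slack, so at most $2n^2$ rounds remain. In all there are $\mathrm O(n^2\log(2+S/n))$ rounds. □

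### 2.2 M-convex Submodular Flow Problem

Let $G=(V,A)$ be a directed graph without parallel arcs. We also exclude loops, which can be optimized separately. We are given capacities $b,c\in\mathbf Z^A$, costs $d\in\mathbf Z^A$, and an M-convex function $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ with bounded domain. For $\xi\in\mathbf Z^A$, the boundary $\partial\xi(v)$ is the flow out of $v$ minus the flow into $v$.

**M-convex submodular flow problem MCSFP**
$$\text{Minimize}\quad\langle d,\xi\rangle+f(\partial\xi)\qquad\text{subject to}\quad b\le\xi\le c,\quad\partial\xi\in\operatorname{dom}f,\quad\xi\in\mathbf Z^A.$$

As in [6], we assume that a feasible flow $\xi^\circ$ exists, that a point of $\operatorname{dom}f$ is available, and that $f$ can be evaluated in time $F\ge 1$. Arithmetic operations take unit time. Put
$$L=\max\Big\{2,\ \|b\|_\infty,\ \|c\|_\infty,\ \max_{x,y\in\operatorname{dom}f}\|x-y\|_\infty\Big\},$$
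$$K=\max\Big\{2,\ \|d\|_\infty,\ \max_{x,y\in\operatorname{dom}f}|f(x)-f(y)|\Big\}.$$
The algorithm does not need to know $\xi^\circ$, $L$ or $K$.

A *pseudoflow* is a pair $\omega=(\xi,x)$ with $\xi\in\mathbf Z^A$, $b\le\xi\le c$ and $x\in\operatorname{dom}f$. Its *excess* and *cost* are
$$e_\omega=x-\partial\xi,\qquad\Gamma(\omega)=\langle d,\xi\rangle+f(x).$$
Since $x(V)=\partial\xi^\circ(V)=0$, we always have $e_\omega(V)=0$. For a *potential* $p\in\mathbf Z^V$, define
$$\Gamma_p(\omega)=\Gamma(\omega)-\langle p,e_\omega\rangle=\sum_{a=(u,v)\in A}\big(d(a)+p(u)-p(v)\big)\,\xi(a)+f[-p](x).\tag{2.1}$$
We call $\omega$ *$p$-optimal* if it minimizes $\Gamma_p$ among all pseudoflows.

Feasible flows correspond to pseudoflows with zero excess, and on these $\Gamma_p=\Gamma$. This proves the following.

**Lemma 2.4.** *If $\omega=(\xi,x)$ is $p$-optimal and $e_\omega=\mathbf 0$, then $\xi$ is optimal for* MCSFP. □

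## 3 Shortest Path Augmentation

This section describes one step of the successive shortest path algorithm of [9].

Let $\omega=(\xi,x)$ be a pseudoflow and let $u\ne v$. A *move* from $u$ to $v$ is any of the following changes, provided that the result is a pseudoflow:

- increase $\xi$ by one on an arc $(u,v)\in A$;
- decrease $\xi$ by one on an arc $(v,u)\in A$;
- replace $x$ by $x-\chi_u+\chi_v$ (an *exchange*).

Each of these adds $\chi_v-\chi_u$ to the excess. The moves are the arcs of the *auxiliary graph* $G(\omega)$ on $V$, which can be built in $\mathrm O(F\cdot n^2)$ time. The *length* $l(a)$ of a move $a$ is the change it causes in $\Gamma$, so $|l(a)|\le K$. The change it causes in $\Gamma_p$ is the *reduced length*
$$l_p(a)=l(a)+p(u)-p(v).$$
The terms on the right of (2.1) can be minimized independently. Hence Lemma 2.1 gives
$$\omega\text{ is }p\text{-optimal}\iff l_p(a)\ge0\text{ for every move }a\text{ of }G(\omega).\tag{3.1}$$

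**Lemma 3.1.** *If $e_\omega(X)>0$ for a set $X\subseteq V$, then some move of $G(\omega)$ leaves $X$.*

*Proof.* Write $e_\omega(X)=(x-\partial\xi^\circ)(X)+\partial(\xi^\circ-\xi)(X)$. If the second term is positive, then $\xi(a)<\xi^\circ(a)$ on some arc leaving $X$, or $\xi(a)>\xi^\circ(a)$ on some arc entering $X$. Either case gives the required move.

Otherwise $x(X)>\partial\xi^\circ(X)$. Then $x$ does not minimize the M-convex function that equals $y(X)$ for $y\in\operatorname{dom}f$ and $+\infty$ elsewhere. By Lemma 2.1 some exchange decreases $x(X)$, and this exchange leaves $X$. □

**Lemma 3.2** (cf. [9]). *Let $\omega$ be $p$-optimal with excess $e\ne\mathbf 0$. In $\mathrm O(F\cdot n^2)$ time we can find a potential $p'$ and a $p'$-optimal pseudoflow with excess $e-\chi_s+\chi_t$, where $e(s)>0>e(t)$.*

*Proof.* Choose $s$ with $e(s)>0$. No move leaves the set of vertices reachable from $s$, so by Lemma 3.1 this set contains a vertex $t$ with $e(t)<0$. Compute the distances $q(v)\in[0,+\infty]$ from $s$ with respect to $l_p$ by Dijkstra's algorithm, and put $p'(v)=p(v)+\min\{q(v),q(t)\}$. Then $l_{p'}\ge0$, with equality along a shortest path from $s$ to $t$. In particular, $\omega$ is $p'$-optimal.

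Among the paths from $s$ to $t$ on which $l_{p'}$ vanishes, take one, $P$, with the fewest moves. Apply all its moves. The excess becomes $e-\chi_s+\chi_t$. The changes of $\xi$ occur on distinct arcs, each with coefficient zero in $\Gamma_{p'}$, and they respect the capacities. It remains to show that the new $x$ lies in $B=\arg\min f[-p']$. This is the usual no-shortcut argument (cf. [4, Lemma 4.5]).

Let $(u_1,v_1),\dots,(u_k,v_k)$ be the exchanges of $P$ in order, and put $x_j=x+\sum_{i\le j}(\chi_{v_i}-\chi_{u_i})$. We have $x_0\in B$; suppose that $x_{j-1}\in B$. The point $z=x-\chi_{u_j}+\chi_{v_j}$ also lies in $B$. The difference $x_{j-1}-z$ is positive at $u_j$ and can be negative only on $\{u_1,\dots,u_{j-1},v_j\}$. By (M-EXC), some $w$ in this set satisfies
$$x_{j-1}-\chi_{u_j}+\chi_w\in B,\qquad x-\chi_w+\chi_{v_j}\in B.$$
If $w=u_i$, then the exchange from $u_i$ to $v_j$ has reduced length zero and shortens $P$, a contradiction. Hence $w=v_j$ and $x_j\in B$. By induction, $x_k\in B$. □

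We denote the resulting pseudoflow by AUGMENT$(\omega,p)$.

## 4 An Excess Balancing Algorithm

### 4.1 Algorithm Outline

The algorithm maintains a pseudoflow $\omega=(\xi,x)$ that is optimal for some potential, and drives its excess $e=e_\omega$ to zero. Initially $x$ minimizes $f$ and each $\xi(a)$ is at its cheaper bound, so $\omega$ is $\mathbf 0$-optimal.

Each iteration first computes a small potential. By (3.1), the graph $G(\omega)$ has no cycle of negative length. Let $p(v)$ be the minimum $l$-length of a path ending at $v$, where the path may start anywhere and may be empty. Then $l_p\ge0$, so
$$\omega\text{ is }p\text{-optimal},\qquad-(n-1)K\le p(v)\le0\quad(v\in V).\tag{4.1}$$

Next, sort the entries of $e\neq\mathbf 0$. Let $\gamma$ be the largest difference between two consecutive entries, and let $\theta$ be the average of these two entries. Put
$$R=\{v\mid e(v)>\theta\},\qquad W=V\setminus R,\qquad\lambda=\lfloor\gamma/4\rfloor.$$
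Every entry of $e$ differs from $\theta$ by at least $\gamma/2$. Moreover,
$$\|e\|_2^2\le n^3\gamma^2,\qquad e(R)\ge\gamma/2.\tag{4.2}$$
Indeed, the entries sum to zero and span an interval of length at most $n\gamma$, which gives the first inequality. The second is clear if $\theta\ge0$, and follows from $e(R)=-e(W)$ if $\theta<0$.

If $\gamma\le3$, the algorithm calls AUGMENT. Otherwise it calls the procedure TRANSFER of Section 4.2, which moves at least $\lambda$ units of excess from $R$ to $W$. Figure 1 gives the whole algorithm.

```
Algorithm: EXCESS_BALANCING
Input:  b, c, d, f for a feasible MCSFP, and a point of dom f.
Output: An optimal flow ξ.

begin
    x := a minimizer of f;
    for a ∈ A do if d(a) ≥ 0 then ξ(a) := b(a) else ξ(a) := c(a);
    while x ≠ ∂ξ do
    begin
        compute p, γ, R, W, λ for ω = (ξ, x);
        if γ ≤ 3 then (ξ, x) := AUGMENT(ω, p)
                 else (ξ, x) := TRANSFER(ω, p, W, λ)
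    end;
    return ξ
end
```

Figure 1: Excess balancing algorithm

### 4.2 Transfer Across the Gap

Assume $\gamma\ge4$, so that $\lambda\ge1$. Let $T$ be the set of pseudoflows $\omega'=(\xi+\eta,\,x+z)$ that satisfy the following two conditions.

**(T1)** $-\lambda\le z(v)\le0$ for $v\in R$, and $0\le z(v)\le\lambda$ for $v\in W$.

**(T2)** $\eta\ge0$ on arcs from $R$ to $W$, $\eta\le0$ on arcs from $W$ to $R$, $\eta=0$ on all other arcs, and $\|\eta\|_1\le\lambda$.

The amount of excess that $\omega'\in T$ has moved across the cut is
$$\mu(\omega')=e_{\omega'}(W)-e(W)=z(W)+\|\eta\|_1.$$
Every member of $T$ makes progress in proportion to this amount.

**Lemma 4.1.** *Let $\omega'\in T$ have excess $e'$. Then each $e'(v)$ lies between $e(v)$ and $\theta$, and*
$$\|e\|_2^2-\|e'\|_2^2\ge\gamma\,\mu(\omega').$$

*Proof.* By (T1) and (T2), the vector $e'-e=z-\partial\eta$ is nonpositive on $R$ and nonnegative on $W$. Its absolute values $\delta(v)$ sum to $2\mu(\omega')$ and satisfy $\delta(v)\le2\lambda\le\gamma/2\le|e(v)-\theta|$. This proves the first claim. Since $e(V)=e'(V)$, we also have
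$$\begin{aligned}\|e\|_2^2-\|e'\|_2^2&=\sum_{v}\big((e(v)-\theta)^2-(e'(v)-\theta)^2\big)\\&=\sum_v\delta(v)\big(2|e(v)-\theta|-\delta(v)\big)\ \ge\ \frac\gamma2\sum_v\delta(v)=\gamma\,\mu(\omega').\qquad\square\end{aligned}$$

It therefore suffices to find a member of $T$ that has $\mu\ge\lambda$ and is optimal for some potential. For an integer $\pi\ge0$, put $p_\pi=p+\pi\chi_W$. Let $\omega_\pi$ be a minimizer of $\Gamma_{p_\pi}$ over $T$, with ties broken in favor of larger $\mu$.

**Lemma 4.2.** *There is an integer $\tau$ with $0\le\tau\le nK$ such that*

(a) *$\omega_\pi$ is $p_\pi$-optimal for $0\le\pi\le\tau$;*

(b) *$\mu(\omega_\pi)\ge\lambda$ for $\pi\ge\tau$.*

*Proof.* Consider the following process, which is used only in this proof. Start with $\omega'=\omega$ and $\pi=0$, and repeat this step while $\mu(\omega')<\lambda$:

> If $G(\omega')$ has a move $a$ from $R$ to $W$ with $l_{p_\pi}(a)=0$, apply it to $\omega'$. Otherwise increase $\pi$ by one.

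Each move applied goes from $R$ to $W$ and raises $\mu$ by one. So at most $\lambda$ moves are applied, and $\omega'$ stays in $T$.

The pseudoflow $\omega'$ also stays $p_\pi$-optimal. A move of reduced length zero leaves $\Gamma_{p_\pi}$ unchanged. An increase of $\pi$ lowers only the reduced lengths of moves from $R$ to $W$. These are positive integers at that moment and fall by one, so (3.1) is preserved.

While $\mu(\omega')<\lambda$, we have $e_{\omega'}(R)>\gamma/2-\lambda>0$ by (4.2). Lemma 3.1 then gives a move $a$ from some $u\in R$ to some $v\in W$, and (4.1) yields
$$0\le l_{p_\pi}(a)=l(a)+p(u)-p(v)-\pi\le nK-\pi.$$
Hence the process stops at some value $\pi=\tau\le nK$, with a $p_\tau$-optimal $\omega^*\in T$ such that $\mu(\omega^*)=\lambda$.

For every $\pi\in\{0,\dots,\tau\}$, the process has exhibited a $p_\pi$-optimal member of $T$. This proves (a). For (b), let $\pi\ge\tau$, and let $\omega'$ be any member of $T$ with $\mu(\omega')<\lambda$. Then
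$$\Gamma_{p_\pi}(\omega')-\Gamma_{p_\pi}(\omega^*)=\Gamma_{p_\tau}(\omega')-\Gamma_{p_\tau}(\omega^*)+(\pi-\tau)\big(\lambda-\mu(\omega')\big)\ge0.$$
Thus $\omega^*$ is at least as good as $\omega'$ and has larger $\mu$, so $\omega'\ne\omega_\pi$. □

Procedure TRANSFER, shown in Figure 2, uses doubling and bisection to find a value of $\pi$ at which both conclusions hold.

```
Procedure: TRANSFER(ω, p, W, λ)
Output: A member of T with μ ≥ λ that is optimal for some potential.

begin
    low := −1;  high := 1;
    while μ(ω_high) < λ do high := 2·high;
    while high > low + 1 do
    begin
        π := ⌊(low + high)/2⌋;
        if μ(ω_π) < λ then low := π else high := π
    end;
    return ω_high
end
```

Figure 2: Procedure TRANSFER

**Lemma 4.3.** *Procedure* TRANSFER *returns a member of $T$ with $\mu\ge\lambda$ that is optimal for some potential. It runs in $\mathrm O(F\cdot n^3\log(2+\lambda/n)\log(nK))$ time.*

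*Proof.* By Lemma 4.2(b), the doubling ends with $\mathit{high}\le2nK$, so the procedure examines $\mathrm O(\log(nK))$ values of $\pi$. The bisection maintains $\mu(\omega_{\mathit{high}})\ge\lambda$ and, again by (b), $\mathit{low}<\tau$. At the end $0\le\mathit{high}=\mathit{low}+1\le\tau$, so the output is optimal for $p_{\mathit{high}}$ by (a).

It remains to compute $\omega_\pi$. The constraints on $z$ and on $\eta$ are independent. Both $\Gamma_{p_\pi}$ and $\mu$ are sums of a function of $z$ and a function of $\eta$, so we treat the two parts separately.

For $z$, minimize $f[-p_\pi-\varepsilon\chi_W](x+z)$ over the box (T1) by Lemma 2.3, where $\varepsilon=1/(n\lambda)$. Since $f[-p_\pi]$ is integer-valued and $0\le\varepsilon z(W)<1$, the extra term only breaks ties in favor of larger $z(W)$. This takes $\mathrm O(F\cdot n^3\log(2+\lambda/n))$ time.

For $\eta$, each arc across the cut can change in one prescribed direction, at a constant cost per unit by (2.1). Scan the arcs whose unit cost is nonpositive, cheapest first. Change each as far as its capacity and the remaining part of the budget $\lambda$ allow. This minimizes the cost and, subject to that, maximizes $\|\eta\|_1$. It takes $\mathrm O(n^2\log n)$ time. □

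### 4.3 Time Complexity

**Lemma 4.4.** *Algorithm* EXCESS_BALANCING *maintains $\|e\|_\infty\le4nL$ and stops after $\mathrm O(n^3\log L)$ iterations.*

*Proof.* Each vertex meets at most $2(n-1)$ arcs. Hence every pseudoflow satisfies
$$\|e\|_\infty\le\|x-\partial\xi^\circ\|_\infty+\|\partial(\xi^\circ-\xi)\|_\infty\le L+4(n-1)L\le4nL.$$

Put $\Phi=\|e\|_2^2$. If $\gamma\ge4$, then TRANSFER lowers $\Phi$ by at least $\gamma\lambda\ge\gamma^2/7$, by Lemmas 4.1 and 4.3. If $\gamma\le3$, then AUGMENT lowers $\Phi$ by $2(e(s)-e(t)-1)\ge2>\gamma^2/7$. By (4.2), every iteration therefore multiplies $\Phi$ by at most $1-1/(7n^3)$.

Initially $\Phi\le16n^3L^2$. After at most $\lceil7n^3\ln(16L^2)\rceil$ iterations we have $\Phi\le n^3$. Since $\Phi$ is a strictly decreasing nonnegative integer, at most $n^3$ further iterations follow. □

**Theorem 4.5.** *Consider a feasible* MCSFP *with integer data and bounded $\operatorname{dom}f$, given with a value oracle for $f$ and a point of $\operatorname{dom}f$. Algorithm* EXCESS_BALANCING *finds an optimal flow in $\mathrm O(F\cdot n^6(\log L)^2\log(nK))$ time.*

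*Proof.* By Lemmas 3.2 and 4.3, the pseudoflow is always optimal for some potential. Its final excess is zero, so the output is optimal by Lemma 2.4.

To find the initial minimizer of $f$, apply Lemma 2.3 to the cubes of radius $1,2,4,\dots$ around the given point, until the result passes the test of Lemma 2.1. This happens at the latest when the radius is at least $L$, and takes $\mathrm O(F\cdot n^3(\log L)^2)$ time.

In each iteration, building $G(\omega)$, computing $p$ by the Bellman–Ford algorithm, and sorting $e$ take $\mathrm O(F\cdot n^2+n^3)$ time. Since $\lambda\le\|e\|_\infty/2\le2nL$, the call of AUGMENT or TRANSFER takes $\mathrm O(F\cdot n^3\log L\log(nK))$ time. Multiplying by the $\mathrm O(n^3\log L)$ iterations of Lemma 4.4 gives the stated bound. □
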